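\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\cB}{{\cal B}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cI}{{\cal I}}
\newcommand{\subw}{\operatorname{subw}}
\newcommand{\tw}{\operatorname{tw}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]

\title{Fitting hierarchical models via decomposable supermodels, with a
complexity classification under the exponential time hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of approximating the extended maximum likelihood
estimate (MLE) of a hierarchical model from a sample of size $n$, when
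the numbers of levels are unrestricted. We give a randomized algorithm
which, for every generating class $\cC$ and every sample, reaches
Kullback-Leibler divergence $\varepsilon$ in time
$f(\cC)\,n^{\subw(\cC)}(n/\varepsilon)^{O(1)}$, where $\subw$ is the
submodular width. It uses several decomposable supermodels at once.
Conversely, we prove that an algorithm which approximates the MLE within
$1/5$ in total variation solves all weighted constraint satisfaction
problems on $\cC$, with an exponent larger by at most five. Under the
randomized exponential time hypothesis this classifies the recursively
enumerable families of models. Fitting is fixed-parameter tractable if
and only if the submodular width is bounded. For generators of bounded
size, it takes polynomial time if and only if the treewidth is bounded.
\end{abstract}

\noindent
{\it Keywords and phrases:} \
computational complexity,
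contingency table,
decomposable model,
junction tree,
maximum entropy,
submodular width.

\section{Introduction}
\label{sec:intro}

The MLE of a hierarchical model for a contingency table is usually
computed by the iterative proportional scaling (IPS) of Deming and
Stephan \cite{ds}. Csisz\'ar \cite{csiszar} proved its convergence in
general. For sparse tables the limit is the extended MLE, which is
treated in detail by Fienberg and Rinaldo \cite{fr}. Jirou\v{s}ek and
P\v{r}eu\v{c}il \cite{jp} and Badsberg and Malvestuto \cite{bm} reduced
the cost of a step by tree-computation on a triangulated model. Eriksson
et al.\ \cite{efrs} showed that existence of the ordinary MLE can be
decided in polynomial time when the treewidth is bounded. Endo and
Takemura \cite{et} sought a faster procedure by spanning the model with
decomposable submodels. They combined it with tree-computation for cycle
models, and left general hierarchical models for further research.

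Behind these works lies the question of which hierarchical models can be
fitted efficiently by any method at all. In this paper we answer it for
approximation of the extended MLE with unrestricted numbers of levels,
assuming the randomized exponential time hypothesis (ETH). A recursively
enumerable family of generating classes can be fitted in time
$f(\cC)\,n^{O(1)}$ if and only if its submodular width is bounded. When
the generators have bounded size, it can be fitted in polynomial time if
and only if its treewidth is bounded (Theorem \ref{thm:class}). The
classification is the same whether one asks for parameters, for the
maximized log likelihood, or for a random cell from the fitted table.

It rests on two unconditional results. The first is a randomized
algorithm whose exponent is the submodular width plus an absolute
constant (Theorem \ref{thm:alg}). It covers the possible cells by several
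decomposable \emph{super}models, and it needs no assumption on the data.
The second converts any weighted constraint satisfaction problem on $\cC$
into samples for the same model $\cC$, such that even a rough
approximation of their MLEs gives the answer (Theorem \ref{thm:red}). The
weights have a further consequence. For the model of all two-factor
interactions among $k$ variables, marginals can be computed from integer
potentials of polynomial length in time $n^{0.4k+O(1)}$. The model cannot
be fitted in such a time unless minimum weight $k$-cliques in $N$-vertex
graphs can be found in time $N^{0.8k+O(1)}$.

Submodular width is due to Marx \cite{marx13}, who proved the
corresponding classification for constraint satisfaction. The bounded
arity case goes back to Grohe \cite{grohe} and Marx \cite{marx10}, and
Chandrasekaran et al.\ \cite{csh} treated inference in graphical models.
These lower bounds concern given constraints or given potentials.
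Roughgarden and Kearns \cite{rk}, Singh and Vishnoi \cite{sv14}, Bresler
et al.\ \cite{bgs} and Montanari \cite{montanari} reduced inference to
problems in which marginals are prescribed as numbers, without a sample
that produces them. In maximum likelihood estimation the sample is part
of the input, and it already satisfies every marginal constraint. The
main task of Section \ref{sec:lower} is to show that this does not help,
whatever the generating class. One ingredient, the representation of
linear constraints by cycles in the layers of a three-way table, is
adapted from De Loera and Onn \cite{do}.

On the algorithmic side, Singh and Vishnoi \cite{sv14} compute maximum
entropy distributions by the ellipsoid method when the marginals are away
from the boundary. Straszak and Vishnoi \cite{sv19} allow boundary points
when the facets of the marginal polytope have small coefficients, and
Domke \cite{domke} uses sampling on a restricted parameter set. We need
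none of these restrictions. We take from Abo Khamis, Ngo and Suciu
\cite{panda} the construction of covers, and from Karp, Luby and Madras
\cite{klm} the method of sampling from a union. Approximate counting of
solutions under an equivalent width condition was obtained by Focke et
al.\ \cite{fgrz}.

Section \ref{sec:prelim} fixes notation and states the results that we
quote. Section \ref{sec:alg} presents the algorithm and proves its
correctness. Section \ref{sec:lower} contains the reduction, and Section
\ref{sec:class} derives the classification. The scope of the results is
discussed in Section \ref{sec:disc}.

\section{Preliminaries}
\label{sec:prelim}

This section collects the definitions and three known results.

Our notation for tables is that of \cite{lauritzen} and \cite{et}. The
set of variables is $\Delta$ and the set of cells is $\cI$. A cell $i$
has count $n(i)$ and relative frequency $r(i)=n(i)/n$. Its marginal cell
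on $C\subset\Delta$ is $i_C\in\cI_C$, and $p[C]$ is the marginal of a
table $p$. A \emph{generating class} $\cC=\{C_1,\dots,C_m\}$ is a family
of nonempty sets with union $\Delta$, none of which contains another. Two
variables are \emph{adjacent} if some generator contains both. The input
of our problems is $\cC$ and the list of the $n$ observed cells, with
levels renamed as integers at most $n$. The letter $f$ stands for
computable functions, which may change from line to line. Logarithms are
natural, $H$ is the entropy and $I(p:p')$ is the Kullback-Leibler
divergence. The total variation distance is $\max_A|p(A)-p'(A)|$.

The (extended) MLE $p_\cC$ is the distribution of maximum entropy among
those with $p[C]=r[C]$ for all $C\in\cC$. All these distributions are
supported on
\[
\Omega=\{i\in\cI : i_C\in R_C \text{ for all } C\in\cC\},
\qquad R_C=\supp r[C].
\]
Note that $|R_C|\le n$ and $|\Omega|\le n^m$. Put $d=\sum_C|R_C|$. For
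$i\in\Omega$ let $\phi(i)\in\{0,1\}^d$ indicate the $m$ marginal cells of
$i$, and let $\mu=\sum_i r(i)\phi(i)$. For $\theta\in\mathbb R^d$ define
\[
Z(\theta)=\sum_{i\in\Omega}e^{\ip{\theta}{\phi(i)}},\qquad
p_\theta(i)=\frac{e^{\ip{\theta}{\phi(i)}}}{Z(\theta)},\qquad
L(\theta)=\log Z(\theta)-\ip{\theta}{\mu},
\]
with $p_\theta=0$ outside $\Omega$. Thus $L$ is the negative log
likelihood per observation. Since $p_\cC$ is a limit of distributions
$p_\theta$ (\cite{csiszar}, \cite{lauritzen}),
\begin{equation}
\label{eq:dual}
L(\theta)=H(p_\cC)+I(p_\cC:p_\theta),\qquad \inf_\theta L(\theta)=H(p_\cC).
\end{equation}
The deviance of the model is $2n\{H(p_\cC)-H(r)\}$.

A generating class is \emph{decomposable} if it has an ordering with the
running intersection property. We allow empty separators. A
\emph{decomposable supermodel} of $\cC$ is a decomposable generating
class $\cD$ on $\Delta$ such that each $C\in\cC$ lies in some $B\in\cD$.
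Let $\Gamma(\cC)$ be the set of monotone submodular functions $h$ on the
subsets of $\Delta$ with $h(\emptyset)=0$ and $h(C)\le1$ for all
$C\in\cC$. The \emph{treewidth} and the \emph{submodular width} are
\[
\tw(\cC)=\min_{\cD}\max_{B\in\cD}|B|-1,\qquad
\subw(\cC)=\max_{h\in\Gamma(\cC)}\min_{\cD}\max_{B\in\cD}h(B),
\]
where $\cD$ ranges over the decomposable supermodels. We have
$1\le\subw(\cC)\le\tw(\cC)+1$, and $\subw(\cC)=1$ for decomposable
models, however large their generators are.

\begin{proposition}[Abo Khamis, Ngo and Suciu \cite{panda}]
\label{prop:panda}
Let $\cB$ be a nonempty family of subsets of $\Delta$ and put
$\beta=\max_{h\in\Gamma(\cC)}\min_{B\in\cB}h(B)$. In time
$f(\cC)(n+n^\beta)(\log 3n)^{f(\cC)}$ one can list sets $E_B\subset\cI_B$,
$B\in\cB$, such that every $i\in\Omega$ satisfies $i_B\in E_B$ for at
least one $B\in\cB$.
\end{proposition}

An instance of the problem MIN$(\cC)$ gives, for each $C\in\cC$, a list
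$R_C$ of at most $N$ assignments to $C$ and weights
$w_C:R_C\to\{0,\dots,2^b-1\}$. A \emph{solution} is an assignment $x$ to
$\Delta$ with $x_C\in R_C$ for all $C$. Its weight is
$w(x)=\sum_Cw_C(x_C)$. The task is to find the least weight of a
solution, or to report that there is none. With zero weights this is the
constraint satisfaction problem CSP$(\cC)$. The \emph{randomized ETH}
asserts that no randomized algorithm with bounded error decides 3-SAT on
$k$ variables in time $2^{o(k)}$.

\begin{proposition}[Marx \cite{marx13}, \cite{marx10}]
\label{prop:marx}
Assume the randomized ETH, and let $\mathfrak C$ be a recursively
enumerable family of generating classes.
\begin{itemize}
\item[(a)] If $\subw$ is unbounded on $\mathfrak C$, no randomized
algorithm solves {\rm CSP}$(\cC)$, $\cC\in\mathfrak C$, in time
$f(\cC)N^{O(1)}$.
\item[(b)] If the generators have bounded size and $\tw$ is unbounded on
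$\mathfrak C$, none does so in time
$f(\cC)N^{o(\tw(\cC)/\log\tw(\cC))}$.
\end{itemize}
\end{proposition}

Marx states these for deterministic algorithms under the ordinary ETH.
His proofs are reductions from 3-SAT, so they also give the form above.

\begin{proposition}[Ellipsoid method, Section 3.2 of \cite{gls}]
\label{prop:ell}
Let rational numbers $0<\rho_0<1<\rho_1$ be given. There is an algorithm
which proposes rational points $\theta_1,\dots,\theta_T\in\mathbb R^d$,
receiving a nonzero rational vector $g_t$ after each $\theta_t$, with the
following property. No ball of radius $\rho_0$ inside
$\{\|\theta\|\le\rho_1\}$ lies in all the half-spaces
$\{\theta:\ip{g_t}{\theta-\theta_t}\le0\}$. The number $T$ and the
running time are polynomial in $d$ and the encoding lengths of $\rho_0$,
$\rho_1$ and the $g_t$, and $T$ depends only on $d$, $\rho_0$, $\rho_1$.
\end{proposition}

\section{Maximum likelihood estimation via decomposable supermodels}
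\label{sec:alg}

Here we describe the algorithm and bound its error and running time.
Different parts of $\Omega$ are handled by different supermodels, which
allows us to draw cells from $p_\theta$. The drawn cells then guide the
ellipsoid method.

\subsection{Proposed algorithm}

A \emph{cover} consists of decomposable supermodels $\cD_1,\dots,\cD_u$
and lists $E_{j,B}\subset\cI_B$, $B\in\cD_j$, such that
\[
\Omega=\Omega_1\cup\dots\cup\Omega_u,\qquad
\Omega_j=\{i\in\cI : i_B\in E_{j,B}\text{ for all }B\in\cD_j\}.
\]
Its \emph{size} is $S=\sum_{j,B}|E_{j,B}|$. Ordinary tree-computation is
the case $u=1$.

\begin{ex}
Consider the 4-cycle model $\{12,23,34,14\}$. Suppose that half of the
observations are $(a,0,a,0)$ and the other half are $(0,a,0,a)$, where
$a=1,\dots,n/2$. Then $p_\cC$ is uniform on the cells $(a,0,a',0)$ and
$(0,a,0,a')$. Each of the two triangulations has a clique marginal with
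at least $n^2/4$ positive entries.

Several supermodels do better for every sample, by an idea of Alon et
al.\ \cite{ayz}. Call a level frequent if it is observed more than
$\sqrt n$ times. Use $\{123,134\}$ for the cells in which neither $i_2$
nor $i_4$ is frequent. Use $\{124,234\}$ once for the cells with $i_2$
frequent and once for those with $i_4$ frequent. This gives a cover with
$u=3$ and $S=O(n^{3/2})$.
\end{ex}

The first lemma is the way Proposition \ref{prop:panda} is used in
\cite{panda}. We include the short argument.

\begin{lemma}
\label{lem:cover}
A cover with $u\le f(\cC)$ can be computed in time
$f(\cC)\,n^{\subw(\cC)+1}$.
\end{lemma}

\begin{proof}
Let $\cD_1,\dots,\cD_u$ be all the decomposable supermodels. For each
choice of $B_1\in\cD_1,\dots,B_u\in\cD_u$, apply Proposition
\ref{prop:panda} to $\cB=\{B_1,\dots,B_u\}$. Here $\beta\le\subw(\cC)$,
because $\min_jh(B_j)\le\min_j\max_{B\in\cD_j}h(B)$. For $B\in\cD_j$, let
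$E_{j,B}$ be the union of all the lists obtained for $B$. Remove from it
every element whose marginal on some generator $C\subset B$ is not in
$R_C$. Then $\Omega_j\subset\Omega$. If some $i\in\Omega$ belonged to no
$\Omega_j$, we could choose $B_j\in\cD_j$ with $i_{B_j}\notin E_{j,B_j}$
for each $j$. This contradicts the proposition for that choice.
\end{proof}

\begin{lemma}
\label{lem:sample}
Let a cover, a rational $\theta$ and $0<\eta<1$ be given. One can draw a
cell whose distribution is within $\eta$ of $p_\theta$ in total
variation. One can also estimate $L(\theta)$ within $\eta$, with
probability at least $1-\eta$. The time is $S$ times a polynomial in $u$,
$m$, $|\Delta|$, $n$, $1/\eta$ and the encoding length of $\theta$.
\end{lemma}

\begin{proof}
Assign each generator of $\cC$ to a member of $\cD_j$ containing it.
Propagation along a junction tree of $\cD_j$, run on the lists $E_{j,B}$
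only, computes $Z_j=\sum_{i\in\Omega_j}e^{\ip{\theta}{\phi(i)}}$. A
backward pass draws a cell from $p_\theta$ conditioned on $\Omega_j$.

As in \cite{klm}, choose $j$ with probability proportional to $Z_j$, draw
such a cell $i$, and accept it if $j$ is the least index with
$i\in\Omega_j$. An accepted cell has distribution $p_\theta$. The
probability of acceptance is $Z(\theta)/\sum_jZ_j\ge1/u$. Hence
$O(u\eta^{-2}\log(2/\eta))$ trials suffice, with the required
probability, both to obtain an accepted cell and to estimate
$\log Z(\theta)$ within $\eta/2$.

For the arithmetic we use floating point numbers whose exponents are
integers of polynomial length. Only sums, products and quotients of
nonnegative numbers occur. There is no cancellation, so relative errors
at most add up along the tree. Mantissas of length
$O(\log(Smu|\Delta|/\eta))$ therefore keep the total effect of rounding
below $\eta/2$.
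\end{proof}

Given $0<\varepsilon\le1$, put
\[
\delta=\frac1{\lceil8/\varepsilon\rceil},\qquad
a=\lceil m\log n+\log(1/\delta)\rceil,\qquad
\rho_0=\frac{\delta}{2m},\qquad
\rho_1=1+d\Bigl(\frac{dn(a+2)}{\delta}\Bigr)^{d}.
\]
Let $T$ be as in Proposition \ref{prop:ell}. Let $\nu$ be the least
positive integer with $(\nu+1)^de^{-\nu\delta}\le1/(40T)$, and put
$\eta=\min\{\delta,1/(40T\nu)\}$. The numbers $\log\rho_1$, $T$, $\nu$
and $1/\eta$ are polynomially bounded in $m$, $n$ and $1/\varepsilon$.

\bigskip\noindent
{\bf Algorithm 1}
\begin{enumerate}
\item Compute a cover.
\item Run the ellipsoid method. At the point $\theta_t$, draw $\nu$ cells
independently by Lemma \ref{lem:sample}. Let $\bar\phi$ be the average of
$\phi$ over them, and answer with $g_t=\bar\phi-\mu$. If $g_t=0$, end
this step.
\item Estimate $L(\theta_t)$ at every visited point by Lemma
\ref{lem:sample}. Return the least estimate $\hat H$ and the
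corresponding point $\hat\theta$.
\end{enumerate}

\subsection{Correctness of the proposed algorithm}

The infimum of $L$ need not be attained. We first check that it is nearly
attained inside the initial ball.

\begin{lemma}
\label{lem:radius}
There is $\theta^*$ with $\|\theta^*\|\le\rho_1-1$ and
$L(\theta^*)\le H(p_\cC)+4\delta$.
\end{lemma}

\begin{proof}
Choose $\theta$ with $L(\theta)\le H(p_\cC)+\delta$. By adding a constant
to the coordinates of one generator we may assume $Z(\theta)=1$. For
$i\in\Omega$, let $b_i$ be $\max\{-a,\ip{\theta}{\phi(i)}\}$ rounded up
to a multiple of $\delta$. Let $b_0$ be $\ip{\theta}{\mu}=-L(\theta)$
rounded down to such a multiple. The system
\[
\ip{\theta'}{\phi(i)}\le b_i\quad(i\in\Omega),\qquad
\ip{\theta'}{\mu}\ge b_0
\]
has the solution $\theta$. After multiplication by $n/\delta$, all its
coefficients are integers of absolute value at most $n(a+2)/\delta$. By
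Cramer's rule it has a solution $\theta^*$ whose coordinates have
absolute value at most $(dn(a+2)/\delta)^d$. For this solution
\[
Z(\theta^*)\le\sum_{i\in\Omega}e^{b_i}
\le e^\delta(1+|\Omega|e^{-a})\le e^{2\delta},
\]
and hence $L(\theta^*)\le2\delta-b_0\le L(\theta)+3\delta$.
\end{proof}

The radius $\rho_1$ is exponentially large, whereas $g_t$ estimates the
gradient of $L$ only to within about $\nu^{-1/2}$. So it is not enough to
multiply the error by the radius. We use instead the method of types
\cite{ct}, in which the radius does not appear.

\begin{lemma}
\label{lem:types}
Let $g=\bar\phi-\mu$ be computed from $\nu$ independent cells with
distribution $p_\theta$. With probability at least
$1-(\nu+1)^de^{-\nu\delta}$,
\begin{equation}
\label{eq:subgrad}
L(\theta')\ge L(\theta)+\ip{g}{\theta'-\theta}-\delta
\qquad\text{for all }\theta'\in\mathbb R^d.
\end{equation}
\end{lemma}

\begin{proof}
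The logarithm of the likelihood ratio of $p_{\theta'}$ to $p_\theta$ at
the drawn cells is
\[
\nu\{\ip{g}{\theta'-\theta}-L(\theta')+L(\theta)\}.
\]
It depends on the cells only through $g$. Suppose that a value $g_0$ of
$g$ violates (\ref{eq:subgrad}) at some $\theta'$. Then
$\Pr_\theta(g=g_0)\le e^{-\nu\delta}\Pr_{\theta'}(g=g_0)\le
e^{-\nu\delta}$. There are at most $(\nu+1)^d$ possible values of $g$.
\end{proof}

\begin{theorem}
\label{thm:alg}
For every generating class $\cC$, every sample and every
$0<\varepsilon\le1$, the output of {\rm Algorithm 1} satisfies
\[
I(p_\cC:p_{\hat\theta})\le\varepsilon,\qquad
|\hat H-H(p_\cC)|\le\varepsilon
\]
with probability at least $9/10$. The running time is at most
\[
f(\cC)\,n^{\subw(\cC)}(n/\varepsilon)^{c},
\]
where $c$ is an absolute constant. In the same time one can draw a cell
with distribution within $\varepsilon$ of $p_{\hat\theta}$ in total
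variation. On generating classes of bounded treewidth the algorithm can
be run in time polynomial in $|\Delta|$, $n$ and $1/\varepsilon$.
\end{theorem}

\begin{proof}
Couple each draw in Step 2 with an exact draw from $p_{\theta_t}$. With
probability at least $1-3/40$, all the couplings succeed, every $g_t$
satisfies (\ref{eq:subgrad}) at $\theta=\theta_t$, and all the estimates
in Step 3 are within $\delta$. Assume that this happens.

The gradient of $L$ is a difference of two vectors, each made of $m$
probability vectors. Its norm is therefore at most $2m$. By Lemma
\ref{lem:radius}, $L\le H(p_\cC)+5\delta$ on the ball of radius $\rho_0$
around $\theta^*$. Suppose that $L(\theta_t)>H(p_\cC)+6\delta$ at every
visited point. Then (\ref{eq:subgrad}) gives
$\ip{g_t}{\theta'-\theta_t}<0$ for every $t$ and every $\theta'$ in this
ball. In particular no $g_t$ is zero, and we contradict Proposition
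\ref{prop:ell}. Hence $L(\theta_t)\le H(p_\cC)+6\delta$ for some $t$. It
follows that $-\delta\le\hat H-H(p_\cC)\le7\delta$ and
$L(\hat\theta)\le H(p_\cC)+8\delta$. Now use (\ref{eq:dual}).

The time bound and the statement on drawing a cell follow from Lemmas
\ref{lem:cover} and \ref{lem:sample}. If $\tw(\cC)\le w$ for a fixed $w$,
then $m\le2^{w+1}|\Delta|$, and a supermodel with generators of size at
most $w+1$ can be found in polynomial time \cite{bodlaender}. List the
marginal cells on each of its generators $B$ that use observed levels and
are allowed by every $R_C$ with $C\subset B$. This is a cover with $u=1$
and $S\le|\Delta|n^{w+1}$.
\end{proof}

\section{A lower bound for every generating class}
\label{sec:lower}

We now show that fitting $\cC$ is essentially at least as hard as
MIN$(\cC)$. By \emph{rough fitting} we mean any one of the following
three tasks.
\begin{itemize}
\item[(F1)] Find a rational $\theta$ such that $p_\theta$ is within $1/5$
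of $p_\cC$ in total variation.
\item[(F2)] Find $H(p_\cC)$ within $1/4$.
\item[(F3)] Draw a cell whose distribution is within $1/5$ of $p_\cC$ in
total variation.
\end{itemize}
In (F1) and (F2) the algorithm may fail with probability $1/3$.

\begin{theorem}
\label{thm:red}
Let $\gamma\ge1$. Suppose that one of the rough fitting tasks for $\cC$
can be done in time $O(n^\gamma)$ for all samples. Then {\rm MIN}$(\cC)$
can be solved, with error probability at most $1/3$, in time
$O((Nb)^{\gamma+5})$. The reduction is uniform in $\cC$, and the implied
constant is a computable function of $\cC$, $\lceil\gamma\rceil$ and the
original constant.
\end{theorem}

The idea is as follows. The observed cells will display the lists of the
instance, but no solution. Each solution corresponds to an unobserved
cell. Mass can be moved into such cells, with the marginals unchanged,
only if their average weight is at most a threshold. We arrange that
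moving one unit of mass in this way moves about half of the whole sample.

\subsection{Reduction to inseparable generating classes}

Call $\cC$ \emph{inseparable} if, for every $C\in\cC$, the adjacency
graph induced on $\Delta\setminus C$ is connected or empty. Let $\cC$ be
inseparable with $m\ge4$. Put $J=\{4,\dots,m\}$. Let $V$ be the set of
variables outside $C_1\cup C_2\cup C_3$ that belong to at least two
generators, and put $D_j=C_j\cap V$.

A \emph{reduced instance} for $\cC$ consists of nonempty lists $R_j$ of
at most $N$ assignments to $D_j$ ($j\in J$), weights
$w_j:R_j\to\{0,\dots,2^b-1\}$, and an integer $0\le K<2^b$. Its solutions
are the assignments $x$ to $V$ with $x_{D_j}\in R_j$ for all $j\in J$.
The instance is \emph{positive} if some solution has
$w(x)=\sum_jw_j(x_{D_j})\le K$, and \emph{negative} otherwise.

\begin{lemma}
\label{lem:split}
{\rm MIN}$(\cC)$ can be solved by deciding at most $f(\cC)N^3b$ reduced
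instances, with $b$ increased by $O(\log m)$, and
$f(\cC)(Nb)^{5}$ further time. Each of them is an instance for an
inseparable class $\cC'\subset\cC$ with the following property. A sample
for $\cC'$ becomes a sample for $\cC$ with the same MLE when each of the
remaining variables is given a single level.
\end{lemma}

\begin{proof}
We solve a slightly stronger problem. For a designated generator $C_1$
and each $t\in R_{C_1}$, we find the least weight of a solution that
extends $t$.

Suppose that for some generator $C$ the set $\Delta\setminus C$ splits
into nonempty sets $W$ and $W'$ with no adjacency between them. Let
$\cC_W$ and $\cC_{W'}$ consist of the generators inside $C\cup W$ and
inside $C\cup W'$. Their union is $\cC$ and their intersection is
$\{C\}$. Say $C_1\in\cC_{W'}$. We solve the problem for $\cC_W$ with $C$
designated, and replace $w_C$ by the result, deleting the elements of
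$R_C$ that have no extension. Then we solve the problem for $\cC_{W'}$.

This recursion ends in at most $m$ inseparable classes, and all weights
stay below $m2^b$. For each class $\cC'$ that arises, with variable set
$\Delta'$, every $C\cap\Delta'$ with $C\in\cC$ lies in a member of
$\cC'$. So the marginal constraints of $\cC$ and $\cC'$ are equivalent
when the variables outside $\Delta'$ are constant.

For an inseparable class with at most three generators we try all
combinations. Otherwise we try the at most $N^3$ consistent choices from
the lists of $C_1$, $C_2$ and $C_3$. For each choice we restrict the
other lists accordingly, and minimize over the variables that belong to
only one generator. If no list becomes empty, binary search on $K$ finds
the least weight from $O(b+\log m)$ reduced instances.
\end{proof}

\subsection{Construction of the sample}

Fix an inseparable $\cC$ with $m\ge4$ and a reduced instance.

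\paragraph{A linear system.}
We use real unknowns $y_\circ$, $y_{j,t}$ ($j\in J$, $t\in R_j$) and
$\alpha_l,\alpha'_l$ ($1\le l\le b$). They form a vector
$y=(y_z)_{z\in Y}$. Write $K^{(l)}$ and $w_j(t)^{(l)}$ for the binary
digits of value $2^{l-1}$, and put
\[
\alpha_0=0,\qquad
\beta_l=\sum_{j,t}w_j(t)^{(l)}y_{j,t}-K^{(l)}y_\circ .
\]
Consider the $2b+1$ inequalities
\[
\alpha_l+\alpha'_l-\alpha_{l-1}-\beta_l\ge0,\quad
\alpha_l-\alpha'_l\ge0\quad(1\le l\le b),\qquad -\alpha_b\ge0 .
\]
We write them as $Gy\ge0$, where $G$ has entries in $\{0,\pm1\}$. They
imply $2\alpha_l\ge\alpha_{l-1}+\beta_l$, and hence
$0\ge2^b\alpha_b\ge\sum_l2^{l-1}\beta_l$. That is,
\begin{equation}
\label{eq:budget}
Gy\ge0\quad\Longrightarrow\quad\sum_{j,t}w_j(t)y_{j,t}\le Ky_\circ .
\end{equation}

\paragraph{Patterns and moves.}
A \emph{pattern} is an element $s=(s_1,s_2,s_3,s_J)$ of
$\Lambda_1\times\dots\times\Lambda_m$. Here $\Lambda_1=\{0\}\sqcup Y$ and
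$\Lambda_j=\{0,1\}\sqcup R_j$ for $j\in J$. The sets $\Lambda_2$ and
$\Lambda_3$ contain $0,1,\dots,2b+1$ and further elements introduced
below. A \emph{line in direction $j$} is a set of patterns obtained by
fixing all coordinates except $s_j$. We write $[j:a]$ for the pattern
with $s_j=a$ and all other coordinates $0$, and $e_a$ for the indicator
function of the symbol $a$.

For each $z\in Y$ we define a function on patterns by
\[
\tau_z=(e_0-e_z)\otimes\sigma_z\otimes\chi_z .
\]
The last factor is a function of $s_J$. It is
$\chi_z=\bigotimes_{l\in J}(e_0-e_1)$, except that for $z=(j,t)$ the
factor of coordinate $j$ is replaced by $e_1-e_t$. In all cases
$\chi_z({\bf1})=\pm1$, where ${\bf1}=(1,\dots,1)$.

The middle factor is a function on $\Lambda_2\times\Lambda_3$, which we
regard as the edge set of a complete bipartite graph. The edges $(a,a)$,
$0\le a\le2b+1$, are called \emph{ports}. We take $\sigma_z$ to be
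alternately $+1$ and $-1$ on a cycle, and $0$ elsewhere, with
\begin{equation}
\label{eq:ports}
\sigma_z(0,0)=
\begin{cases}1&\text{if }z=\circ\text{ or }z=(j,t),\\
0&\text{otherwise,}\end{cases}
\qquad
\sigma_z(a,a)=G_{az}\chi_z({\bf1})\quad(a\ge1).
\end{equation}
Such a cycle is obtained as follows. At least one port has a nonzero
prescribed value. Direct each of these ports from $\Lambda_2$ to
$\Lambda_3$ if its value is $+1$, and the other way if it is $-1$. Join
them into a directed cycle by paths of length two or three, whose inner
vertices are new and are used for this $z$ only. For $z=\circ$ we
lengthen one of the paths by an even number, to be chosen below. Every
line sum of every $\tau_z$ is zero.

\paragraph{Coded cells.}
For a pattern $s$ put
\[
A(s)=\{v\in V : s_j=0\text{ for all $j$ with }v\notin C_j\}.
\]
Given an assignment $\xi$ to $A(s)$, the \emph{coded cell}
$\langle s,\xi\rangle$ is defined as follows. The level of a variable
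$v\in\Delta$ consists of the coordinates $s_j$ with $v\notin C_j$,
together with the value $\xi_v$ if $v\in A(s)$. Call $s$ \emph{central}
if $s_1=s_2=s_3=0$. If $s$ is not central then $A(s)=\emptyset$, so $s$
has a single coded cell, which we identify with $s$. Note also that
$A(0)=V$, and that $A([j:a])=D_j$ for $j\in J$ and $a\ne0$.

\begin{lemma}
\label{lem:code}
(a) Two coded cells $\langle s,\xi\rangle$ and $\langle s',\xi'\rangle$
have the same marginal on $C_j$ if and only if $s$ and $s'$ lie on a line
in direction $j$ and $\xi$ and $\xi'$ agree on
$A(s)\cap C_j=A(s')\cap C_j$.

(b) If each marginal $i_{C_j}$ of a cell $i$ is the marginal of some
coded cell, then $i$ is a coded cell.
\end{lemma}

\begin{proof}
No variable in $C_j$ shows $s_j$. For $l\ne j$ some variable in $C_j$
shows $s_l$, because $C_j\not\subset C_l$. The coordinates shown by $v$
determine whether $v\in A(s)$. This proves (a). In (b), two adjacent
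variables outside $C_l$ show the same $l$-th coordinate, since they lie
in a common generator. As $\cC$ is inseparable, all the variables outside
$C_l$ show the same $l$-th coordinate. These coordinates form a pattern
$s$, and exactly the variables in $A(s)$ show a value.
\end{proof}

For a table $p$ on coded cells put
$\bar p(s)=\sum_\xi p\langle s,\xi\rangle$. By (a), the marginals of $p$
determine the line sums of $\bar p$. In the other direction, let $\tau$
have zero line sums and let $x$ be an assignment to $V$. Define $\tau^x$
by placing $\tau(s)$ in the cell $\langle s,x_{A(s)}\rangle$ for each
$s$. By (a), all marginals of $\tau^x$ on generators are zero.

\paragraph{The counts.}
Let $P=\bigcup_z\supp\tau_z$. Let $U$ be the set of patterns in
$\supp\tau_\circ$ for which $(s_2,s_3)$ is not a port. These patterns are
not central, and no other $\tau_z$ is nonzero on them. Split $U$ into
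$U^+$ and $U^-$ by the sign of $\tau_\circ$. Both parts have the same
size $Q$. Put $\kappa=4m$ and define the counts as follows.
\begin{itemize}
\item[(i)] The cells in $U^+$ have count $0$ and those in $U^-$ have
count $2$.
\item[(ii)] The cells $(0,a,a,{\bf1})$ with $a\ge1$ have count $0$. The
other noncentral patterns in $P\setminus U$ have count $\kappa$.
\item[(iii)] Let $s\in P$ be central, with $s_j=t\in R_j$ for some
$j\in J$. (There is at most one such $j$.) Then
$\langle s,t_{A(s)}\rangle$ has count $\kappa$.
\item[(iv)] Let $s$ be central, with $s_J\in\{0,1\}^J$ having at least
two ones. Then each cell of the form $\langle s,t_{A(s)}\rangle$, where
$t\in R_j$ and $s_j=1$, has count $\kappa$.
\item[(v)] All other cells have count $0$. In particular this applies to
the cells with pattern $0$ or $[j:1]$, $j\in J$.
\end{itemize}
The total count outside $U$ is $\lambda=O(2^mm^2Nb)$. It does not depend
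on the length of the path added to $\sigma_\circ$. The sample size is
$n=2Q+\lambda$. We choose the shortest path for which
\begin{equation}
\label{eq:Q}
Q\ge10^4\,m\lambda\log n .
\end{equation}
Then $n\le f(\cC)Nb\log(3Nb)$, and the sample can be written down in time
$f(\cC)\,n\log^2n$.

\subsection{Analysis of the maximum likelihood estimate}

Let $\cal F$ be the set of nonnegative real tables with the same
marginals as the counts. Thus $np_\cC$ maximizes $-\sum_ip(i)\log p(i)$
over $\cal F$.

\begin{lemma}
\label{lem:sound}
For every $p\in\cal F$ there is $y_\circ\in[0,2]$ such that $p=y_\circ$
on $U^+$ and $p=2-y_\circ$ on $U^-$. If the instance is negative, then
$y_\circ=0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:code}, $p$ is supported on coded cells and
$\bar p-\bar n$ has zero line sums. Fix $z\in Y$, and let $s$ satisfy
$s_1=z$ and $\bar p(s)>0$. Every line through $s$ contains a pattern with
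positive count. The line in direction $4$ shows that
$(s_2,s_3)\in\supp\sigma_z$. The line in direction $2$ shows that
$s_J\in\supp\chi_z$. So on the layer $s_1=z$, the function
$\bar p-\bar n$ is supported on
$\{z\}\times\supp\sigma_z\times\supp\chi_z$.

A line in one of the directions $2,\dots,m$ that meets this set does so
in exactly two points, where $\tau_z$ has opposite signs. These pairs
connect the set. Hence $\bar p-\bar n=y_z\tau_z$ on the layer, for some
real $y_z$. The lines in direction $1$ then determine the layer $s_1=0$,
and we obtain
\begin{equation}
\label{eq:span}
\bar p-\bar n=\sum_{z\in Y}y_z\tau_z .
\end{equation}
This gives the values of $p$ on $U$. By (\ref{eq:ports}) and (ii), it
also gives $p(0,a,a,{\bf1})=(Gy)_a$ for $a\ge1$. Therefore $Gy\ge0$.

Put $\pi(x)=p\langle0,x\rangle$. Evaluating (\ref{eq:span}) at the
pattern $0$ gives $\sum_x\pi(x)=y_\circ$. Fix $j\in J$ and an assignment
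$t$ to $D_j$. By Lemma \ref{lem:code}(a), the cells $\langle0,x\rangle$
with $x_{D_j}=t$ and the cells $\langle[j:a],t\rangle$ with $a\ne0$ are
all the coded cells over one marginal cell of $C_j$. By (iii) and (v),
its count is $\kappa$ if $t\in R_j$, and $0$ otherwise. Hence $\pi$ is
supported on solutions, and
\begin{equation}
\label{eq:tap}
\pi[D_j](t)+p\langle[j:t],t\rangle\le\kappa\qquad(t\in R_j).
\end{equation}

Next we show that $p\langle[j:t],\xi\rangle=0$ for $\xi\ne t$. Choose
$v\in D_j$ with $\xi_v\ne t_v$. By the definition of $V$, there is
$l\ne j$ with $v\in C_l$. The marginal of $\langle[j:t],\xi\rangle$ on
$C_l$ shows both $s_j=t$ and the value $\xi_v$. By (iii), no observed
cell does so. This marginal cell therefore has count $0$.

Now (\ref{eq:span}) at the pattern $[j:t]$ reads
$p\langle[j:t],t\rangle=\kappa-y_{j,t}$. So (\ref{eq:tap}) gives
$\pi[D_j](t)\le y_{j,t}$. With (\ref{eq:budget}) we get
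\[
\sum_x\pi(x)w(x)=\sum_{j,t}w_j(t)\,\pi[D_j](t)
\le\sum_{j,t}w_j(t)y_{j,t}\le Ky_\circ .
\]
If the instance is negative, the left-hand side is at least
$(K+1)y_\circ$. Hence $y_\circ=0$.
\end{proof}

\begin{lemma}
\label{lem:complete}
If the instance is positive, some $p\in\cal F$ has $y_\circ=1$.
\end{lemma}

\begin{proof}
Let $x$ be a solution with $w(x)\le K$. Put $y_\circ=1$. Put $y_{j,t}=1$
if $t=x_{D_j}$ and $y_{j,t}=0$ otherwise. Put
$\alpha_l=\alpha'_l=(\alpha_{l-1}+\beta_l)/2$. Then $|\alpha_l|\le m$ and
$\alpha_b=2^{-b}(w(x)-K)\le0$, so $Gy\ge0$. Let $\tau=\sum_zy_z\tau_z$,
and add $\tau^x$ to the counts. The marginals do not change. It remains
to check that no entry becomes negative.

On $U$ all the new entries equal $1$. At the patterns $0$, $[j:1]$ and
$(0,a,a,{\bf1})$, the values of $\tau$ are $1$, $0$ and $(Gy)_a\ge0$
respectively. Every other cell that changes has count $\kappa$. For
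central patterns this follows from (iii) and (iv), because
$x_{D_j}\in R_j$ and because $\tau$ vanishes where $s_j=t\in R_j$ with
$t\ne x_{D_j}$. At any one pattern, $y_\circ$ and the $y_{j,t}$
contribute at most $m$ to $|\tau|$. At most three of the unknowns
$\alpha_l,\alpha'_l$ contribute, since no row of $G$ involves more. Hence
$|\tau|\le4m=\kappa$.
\end{proof}

\begin{lemma}
\label{lem:gap}
We have $p_\cC(U)\ge0.99$, and
\[
\begin{array}{lll}
p_\cC(U^+)=0, & H(p_\cC)-H(r)\le0.01 & \text{if the instance is negative},\\[2pt]
p_\cC(U^+)\ge0.49, & H(p_\cC)-H(r)\ge0.69 & \text{if the instance is positive}.
\end{array}
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:sound}, every $p\in\cal F$ has mass $2Q$ on $U$ and
mass $\lambda$ elsewhere. By (\ref{eq:Q}), $Q/n\ge0.4999$. The cells in
$U$ contribute $-Q\psi(y_\circ)$ to $-\sum p\log p$, where
\[
\psi(y)=y\log y+(2-y)\log(2-y)\ge(y-1)^2 .
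\]
The other cells contribute $-\lambda\log\lambda$ plus $\lambda$ times the
entropy of a distribution on $\Omega$. As $p$ ranges over $\cal F$, this
contribution varies by at most $\lambda\log|\Omega|\le\lambda m\log
n\le10^{-4}Q$.

In the negative case $y_\circ=0$ throughout $\cal F$, and the claims
follow. In the positive case, compare $np_\cC$ with the table of Lemma
\ref{lem:complete}, for which $\psi(y_\circ)=0$. We find that the value
$\hat y$ of $y_\circ$ for $np_\cC$ satisfies $\psi(\hat y)\le10^{-4}$.
Hence $\hat y\ge0.99$ and $p_\cC(U^+)=\hat yQ/n\ge0.49$. Comparing that
table with the observed counts, for which $\psi(0)=2\log2$, gives
$H(p_\cC)-H(r)\ge(2\log2-10^{-4})Q/n\ge0.69$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:red}]
For each reduced instance in Lemma \ref{lem:split}, construct the sample,
extend it to $\cC$, and run the fitting algorithm. We use Lemma
\ref{lem:gap} to read off the answer.

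In case (F2), compare the output with $H(r)+0.35$. In case (F3), the
drawn cell lies in $U^+$ with probability at most $0.2$ for a negative
instance and at least $0.29$ for a positive one. In case (F1), the ratio
$p_\theta(U^+)/p_\theta(U)$ is at most $0.2/(0.2+0.79)<0.21$ for a
negative instance and at least $0.29$ for a positive one. This ratio does
not involve $Z(\theta)$. It is found to within $0.01$ by evaluating
$\ip{\theta}{\phi(i)}$ on $U\cap\Omega$ and subtracting the largest value
before exponentiating. Since the length of $\theta$ is $O(n^\gamma)$,
this takes time $O(n^{\gamma+1})$ up to logarithmic factors.

Logarithmically many repetitions for each reduced instance make all the
answers correct with probability at least $2/3$. Up to logarithmic
factors, the calls take total time $O(N^3b\,(Nb)^{\gamma+1})$. Together
with the further time in Lemma \ref{lem:split}, this is
$O((Nb)^{\gamma+5})$.
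\end{proof}

\section{Classification of tractable models}
\label{sec:class}

We combine the two theorems, first for general families of models and
then for the models containing all interactions of a given order. All
algorithms may be randomized.

\begin{theorem}
\label{thm:class}
Assume the randomized ETH. Let $\mathfrak C$ be a recursively enumerable
family of generating classes, with no restriction on the numbers of
levels. The following are equivalent.
\begin{itemize}
\item[(a)] The submodular width is bounded on $\mathfrak C$.
\item[(b)] For $\cC\in\mathfrak C$ and $0<\varepsilon\le1$, an output
$(\hat\theta,\hat H)$ as in Theorem \ref{thm:alg} can be computed in time
$f(\cC)(n/\varepsilon)^{O(1)}$.
\item[(c)] Each of {\rm(F1), (F2), (F3)} can be done on $\mathfrak C$ in
time $f(\cC)n^{O(1)}$.
\item[(d)] At least one of {\rm(F1), (F2), (F3)} can be done on
$\mathfrak C$ in such time.
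\end{itemize}
If the generators in $\mathfrak C$ have bounded size, these are also
equivalent to each of the following.
\begin{itemize}
\item[(e)] The treewidth is bounded on $\mathfrak C$.
\item[(f)] The output in (b) can be computed in time polynomial in
$|\Delta|$, $n$ and $1/\varepsilon$.
\end{itemize}
For generators of bounded size and unbounded treewidth, no rough fitting
task can be done in time $f(\cC)n^{o(\tw(\cC)/\log\tw(\cC))}$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:alg} shows that (a) implies (b). With
$\varepsilon=1/200$, Pinsker's inequality puts $p_{\hat\theta}$ within
$1/20$ of $p_\cC$ in total variation. So (b) gives (F1) and (F2), and
hence (d). Under (a) we also obtain (F3), with total error at most
$1/10+1/20+1/200$. Thus (a) implies (c), which implies (d). By Theorem
\ref{thm:red} with $b=1$, (d) gives an algorithm for CSP$(\cC)$ with
running time $f(\cC)N^{O(1)}$. Proposition \ref{prop:marx}(a) then yields
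(a).

The last assertion follows in the same way from Proposition
\ref{prop:marx}(b), and it shows that (d) implies (e). Finally, (e)
implies (f) by Theorem \ref{thm:alg}, and (f) implies (b).
\end{proof}

For $2\le q<k$, let $\cC_{k,q}$ consist of all $q$-element subsets of $k$
variables. Let $\gamma_{k,q}$ be the infimum of the exponents
$\gamma\ge1$ for which a given rough fitting task for $\cC_{k,q}$ can be
done in time $O(n^\gamma)$. Let $\kappa_k\le k$ be the infimum of the
exponents $\kappa$ for which the least weight of a $k$-clique can be
found in time $O(N^\kappa)$, in $N$-vertex graphs whose edge weights are
nonnegative integers with $O(\log N)$ digits. The next statement needs no
hypothesis.

\begin{corollary}
\label{cor:complete}
With the absolute constant $c$ of Theorem \ref{thm:alg},
\[
\frac{\kappa_k}{q}-5\le\gamma_{k,q}\le\frac kq+c .
\]
\end{corollary}

\begin{proof}
For $h\in\Gamma(\cC_{k,q})$, Shearer's inequality gives
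$\binom{k-1}{q-1}h(\Delta)\le\sum_Ch(C)\le\binom kq$. Hence
$\subw(\cC_{k,q})\le k/q$, and Theorem \ref{thm:alg} gives the upper
bound. For the lower bound, let the variables take the vertices of a
graph as values, and let each $R_C$ list the ordered $q$-cliques. Charge
the edge weight of each pair of variables to one generator containing the
pair. This is an instance of MIN$(\cC_{k,q})$ with lists of length at
most $N^q$ and $b=O(\log N)$. Theorem \ref{thm:red} gives
$\kappa_k\le q(\gamma_{k,q}+5)$.
\end{proof}

The minimum weight clique conjecture, as stated for example in
\cite{fkz}, is that $\kappa_k=k$. If it holds, the exponent of Algorithm
1 for these models is optimal up to an additive constant. A much weaker
assumption separates fitting from the computation of marginals, which is
the work done in one step of IPS. For comparison we record the following
form of the clique counting method of Ne\v{s}et\v{r}il and Poljak
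\cite{np}.

\begin{proposition}
\label{prop:inference}
For $\cC_{k,2}$, let nonnegative integer potentials $\psi_C$ with $b$
digits be given, each with at most $n$ nonzero entries. The sum
$\sum_i\prod_C\psi_C(i_C)$ and all two-way marginals of the product can
be computed exactly in time $f(k)\,n^{0.4k+3}\,b^{O(1)}$.
\end{proposition}

\begin{proof}
Form the graph whose vertices are the pairs (variable, level) and whose
edges are the nonzero entries. It has $E\le k^2n$ edges. Order its
nonisolated vertices by increasing degree. Each then has at most
$\sqrt{2E}$ later neighbours. Grouping the cells by their first vertex
leaves at most $2E$ sums, in which each variable has at most $\sqrt{2E}$
levels. Divide the variables into three groups of size at most
$\lceil k/3\rceil$. Each sum is then the trace of a product of three
matrices of order at most $(2E)^{\lceil k/3\rceil/2}$. The exponent of
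matrix multiplication is less than $2.4$ \cite{cw}. Repeating the
computation for each of the $E$ marginal cells gives the exponent
$2+1.2\lceil k/3\rceil<0.4k+3$.
\end{proof}

By Corollary \ref{cor:complete}, a bound $\gamma_{k,2}\le0.4k+O(1)$ would
imply $\kappa_k\le0.8k+O(1)$. If, for instance, $\kappa_k\ge0.81k$ for
large $k$, then fitting the two-factor model is harder than computing its
marginals by a factor $n^{\Omega(k)}$. This is consistent with Section
\ref{sec:alg}. In Algorithm 1 it is the logarithms of the potentials that
have polynomially many digits, and Proposition \ref{prop:inference} does
not apply to such potentials.

\section{Some discussions}
\label{sec:disc}

Theorem \ref{thm:class} marks the limit of the programme raised in
\cite{et}. Under the randomized ETH, no choice of submodels, step sizes
or propagation scheme makes fitting fixed-parameter tractable beyond
bounded submodular width. Up to that limit it is tractable, by combining
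decomposable models that lie above the given one. We have not studied the
convergence of the scaling procedure of \cite{et} itself.

The lower bound has two restrictions. The number of levels in our samples
grows with $n$, so we do not classify models with binary variables. The
samples also have zero marginal counts, so it is the extended MLE that is
hard to approximate. The upper bound holds for all samples, but it is
polynomial in $1/\varepsilon$ and not in $\log(1/\varepsilon)$. Taking
$\varepsilon$ of order $1/n$ still gives the deviance to any fixed
absolute accuracy.

We have made no attempt to optimize the additive constants in the
exponents, and Algorithm 1 is not meant as a practical replacement for
IPS. These constants hide the exact cost for models of small width, such
as cycle models. Determining that cost, and finding a scaling method with
the guarantee of Theorem \ref{thm:alg}, are problems that we leave open.

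\begin{thebibliography}{99}

\bibitem{panda}
M.~Abo Khamis, H.~Q. Ngo and D.~Suciu.
PANDA: query evaluation in submodular width. arXiv:2402.02001.
Preliminary version in {\it Proc. PODS}, 2017.

\bibitem{ayz}
N.~Alon, R.~Yuster and U.~Zwick.
Finding and counting given length cycles.
{\it Algorithmica}, 17, 1997.

\bibitem{bm}
J.~H. Badsberg and F.~M. Malvestuto.
An implementation of the iterative proportional fitting procedure by
propagation trees. {\it Comput. Statist. Data Anal.}, 37, 2001.

\bibitem{bodlaender}
H.~L. Bodlaender.
A linear-time algorithm for finding tree-decompositions of small
treewidth. {\it SIAM J. Comput.}, 25, 1996.

\bibitem{bgs}
G.~Bresler, D.~Gamarnik and D.~Shah.
Hardness of parameter estimation in graphical models.
In {\it Proc. NIPS}, 2014.

\bibitem{csh}
V.~Chandrasekaran, N.~Srebro and P.~Harsha.
Complexity of inference in graphical models. In {\it Proc. UAI}, 2008.

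\bibitem{cw}
D.~Coppersmith and S.~Winograd.
Matrix multiplication via arithmetic progressions.
{\it J. Symbolic Comput.}, 9, 1990.

\bibitem{ct}
T.~M. Cover and J.~A. Thomas.
{\it Elements of Information Theory}. Wiley, 1991.

\bibitem{csiszar}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization
problems. {\it Ann. Probab.}, 3, 1975.

\bibitem{do}
J.~A. De Loera and S.~Onn.
All linear and integer programs are slim 3-way transportation programs.
{\it SIAM J. Optim.}, 17, 2006.

\bibitem{ds}
W.~E. Deming and F.~F. Stephan.
On a least squares adjustment of a sampled frequency table when the
expected marginal totals are known. {\it Ann. Math. Statist.}, 11, 1940.

\bibitem{domke}
J.~Domke.
Maximum likelihood learning with arbitrary treewidth via fast-mixing
parameter sets. arXiv:1509.08992.

\bibitem{et}
Y.~Endo and A.~Takemura.
Iterative proportional scaling via decomposable submodels for contingency
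tables. arXiv:math/0603495.

\bibitem{efrs}
N.~Eriksson, S.~E. Fienberg, A.~Rinaldo and S.~Sullivant.
Polyhedral conditions for the nonexistence of the MLE for hierarchical
log-linear models. {\it J. Symbolic Comput.}, 41, 2006.

\bibitem{fkz}
A.~Z. Fan, P.~Koutris and H.~Zhao.
The fine-grained complexity of Boolean conjunctive queries and
sum-product problems. In {\it Proc. ICALP}, 2023.

\bibitem{fr}
S.~E. Fienberg and A.~Rinaldo.
Maximum likelihood estimation in log-linear models.
{\it Ann. Statist.}, 40, 2012.

\bibitem{fgrz}
J.~Focke, L.~A. Goldberg, M.~Roth and S.~\v{Z}ivn\'y.
Approximately counting answers to conjunctive queries with disequalities
and negations. In {\it Proc. PODS}, 2022.

\bibitem{grohe}
M.~Grohe.
The complexity of homomorphism and constraint satisfaction problems seen
from the other side. {\it J. ACM}, 54, 2007.

\bibitem{gls}
M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver.
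{\it Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem{jp}
R.~Jirou\v{s}ek and S.~P\v{r}eu\v{c}il.
On the effective implementation of the iterative proportional fitting
procedure. {\it Comput. Statist. Data Anal.}, 19, 1995.

\bibitem{klm}
R.~M. Karp, M.~Luby and N.~Madras.
Monte-Carlo approximation algorithms for enumeration problems.
{\it J. Algorithms}, 10, 1989.

\bibitem{lauritzen}
S.~L. Lauritzen.
{\it Graphical Models}. Oxford University Press, 1996.

\bibitem{marx10}
D.~Marx.
Can you beat treewidth? {\it Theory Comput.}, 6, 2010.

\bibitem{marx13}
D.~Marx.
Tractable hypergraph properties for constraint satisfaction and
conjunctive queries. {\it J. ACM}, 60, 2013.

\bibitem{montanari}
A.~Montanari.
Computational implications of reducing data to sufficient statistics.
{\it Electron. J. Stat.}, 9, 2015.

\bibitem{np}
J.~Ne\v{s}et\v{r}il and S.~Poljak.
On the complexity of the subgraph problem.
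{\it Comment. Math. Univ. Carolin.}, 26, 1985.

\bibitem{rk}
T.~Roughgarden and M.~Kearns.
Marginals-to-models reducibility. In {\it Proc. NIPS}, 2013.

\bibitem{sv14}
M.~Singh and N.~K. Vishnoi.
Entropy, optimization and counting. In {\it Proc. STOC}, 2014.

\bibitem{sv19}
D.~Straszak and N.~K. Vishnoi.
Maximum entropy distributions: bit complexity and stability.
arXiv:1711.02036.

\end{thebibliography}

\end{document}
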